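# Spurious Gaps in Distance Correlation Screening for Interval-Censored Data: Scheduled versus Continuous Visit Times

Claude

*Autonomous unpublished manuscript*

**Abstract:** To choose the model size in distance correlation screening of interval-censored data, Zhang et al. (2023) cut the sorted utilities at their largest log-ratio. We ask whether the gap found in this way can be an artifact, and show that the answer depends on how the visits are timed. Throughout, the $p$ covariates are sub-Gaussian with variances bounded below, and the censoring is nondegenerate with bounded follow-up.

Suppose first that a schedule allows only $K\ge3$ observed intervals, and that the inactive covariates are independent binary variables with frequencies drawn from a continuous density that is positive on $[1/4,3/4]$. Under the signal and dimension conditions known to give ranking consistency, we find the exact asymptotic probability of recovering the active set. If the inactive covariates far outnumber $n^{(K+1)/2}$, it is the product of $1-\ell^{1-K}$ over the primes $\ell$ dividing the sample size $n$.

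Suppose instead that, given the covariates, the last visit time of the right-censored subjects has a uniform component. Then every sample ratio above $A$, at any rank, marks a true population gap, except with probability $C\exp(-c\sqrt A)+Cp\exp(-cn)$. This bound needs no sparsity, signal strength or independence assumption, and the order $\sqrt A$ is optimal.

*Key words and phrases:* Distance correlation, interval-censored data, log-ratio criterion, rank verification, selection consistency, ultrahigh-dimensional data.

## 1. Introduction

A screening procedure ranks the covariates by a marginal utility and keeps the top of the list. Fan and Lv (2008) introduced the idea for linear models, and Li, Zhong and Zhu (2012) made it model-free through the distance correlation (DC) of Székely, Rizzo and Bakirov (2007). Zhang et al. (2023) extended it to interval-censored (IC) failure times by taking the length and an endpoint of the observed interval as the response. They proved sure screening and ranking consistency.

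A correct ranking still has to be cut somewhere. Zhang et al. (2023) proposed cutting at the largest log-ratio of consecutive utilities, and supported the rule numerically. Their maximum runs over the entire list, which has more than 160,000 entries in their Alzheimer's disease example. Each ratio near the bottom divides one very small number by another, so it is natural to ask whether the winning gap exists in the population.

Ratio criteria were used for screening by Huang, Li and Wang (2014). Reese, Dai and Fu (2018) warned that very small statistics can mislead them, but did not determine when or how often this happens. A common precaution is to truncate the search or to add a ridge term (Xia, Xu and Zhu, 2015). Both introduce a tuning constant, and neither tells us how the original rule behaves.

Related work on rank verification shows that an observed gap can be trusted without a multiplicity correction (Gutmann and Maymin, 1987; Hung and Fithian, 2019). The closest result is that of Sood (2025), who treated a Gaussian vector with any known covariance matrix and a cut at a prespecified rank. Shi and Barber (2026) used gaps below the maximum of a Gaussian vector for inference on the winning mean. Sample DCs are nonlinear and non-Gaussian, their dependence is unknown, and the criterion examines all ranks, so these results do not apply.

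We answer the question for two kinds of visit process. For scheduled visits and independent binary noise, we obtain the asymptotic probability of correct selection. It depends on the prime factors of $n$, and it can stay below one however strong the signals are. For visit times with a uniform component, we prove a finite-sample bound that verifies all large gaps at once, under arbitrary dependence and with no assumption on the population utilities. To our knowledge, neither result has appeared before.

Section 2 gives the notation and common conditions. Sections 3 and 4 treat scheduled and continuous visit times, Section 5 evaluates the limiting formula, and Section 6 concludes. The proofs are in the Supplementary Materials at the end.

## 2. Notation, Assumptions and the Log-ratio Criterion

Consider $n$ independent and identically distributed subjects, each with a failure time $T$, visit times $U<V$ and covariates $\mathbf Z=(Z_1,\dots,Z_p)^T$, where $p\ge2$. Let $\Delta_1=I(T<U)$, $\Delta_2=I(U\le T<V)$ and $\Delta_3=I(T\ge V)$. For a large constant $\eta$, Zhang et al. (2023) define
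$$L=\Delta_1U+\Delta_2(V-U)+\Delta_3(\eta-V),\qquad H=\Delta_1U+(\Delta_2+\Delta_3)V,$$
and let $\mathbf Y$ be $(L,H)$ with each coordinate standardized.

For random vectors $\mathbf u,\mathbf v$ with finite means, and with primes denoting independent copies of the pair,
$$\mathrm{dcov}^2(\mathbf u,\mathbf v)=E\|\mathbf u-\mathbf u'\|\|\mathbf v-\mathbf v'\|+E\|\mathbf u-\mathbf u'\|\,E\|\mathbf v-\mathbf v'\|-2E\|\mathbf u-\mathbf u'\|\|\mathbf v-\mathbf v''\|.$$
By Székely, Rizzo and Bakirov (2007), this is a constant multiple of
$$\int\frac{|\varphi_{\mathbf u,\mathbf v}(t,s)-\varphi_{\mathbf u}(t)\varphi_{\mathbf v}(s)|^2}{\|t\|^{1+\dim\mathbf u}\,\|s\|^{1+\dim\mathbf v}}\,dt\,ds,\tag{2.1}$$
where $\varphi$ denotes a characteristic function. The utility of $Z_k$ is
$$\omega_k=\frac{\mathrm{dcov}^2(Z_k,\mathbf Y)}{\{\mathrm{dcov}^2(Z_k,Z_k)\,\mathrm{dcov}^2(\mathbf Y,\mathbf Y)\}^{1/2}}\in[0,1].$$
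Its estimator $\hat\omega_k$ is the same quantity under the empirical distribution, set to zero if undefined.

Sort the estimates as $\hat\omega_{(1)}\ge\dots\ge\hat\omega_{(p)}$, and let $\hat{\mathcal A}_j$ contain the indices of the first $j$. Put
$$R_j=\hat\omega_{(j)}/\hat\omega_{(j+1)},\qquad d_0^*=\operatorname*{argmax}_{1\le j\le p-1}\log R_j ,$$
with the conventions $0/0=1$ and $a/0=\infty$ for $a>0$. The log-ratio criterion selects $\hat{\mathcal A}_{d_0^*}$. Write $\mathcal A$ for the active set, $p_1=|\mathcal A|$ and $p_0=p-p_1$.

We use the following conditions, in which $\epsilon_0>0$ is fixed.

- **C1.** $E\exp(\epsilon_0Z_k^2)\le2$ and $\mathrm{var}(Z_k)\ge\epsilon_0$ for all $k$.
- **C2.** $0\le U<V\le\tau$, $\eta\ge4\tau$, $\mathrm{sd}(H)\ge\epsilon_0\tau$ and $\epsilon_0\le P(\Delta_3=1)\le1-\epsilon_0$.
- **C3.** $1\le p_1<p$, $\omega_k=0$ for $k\notin\mathcal A$, and $\min_{k\in\mathcal A}\omega_k\ge\epsilon_0n^{-\kappa}$ for a fixed $\kappa\in[0,1/2)$.

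Conditions C1 and C2 keep the denominator of $\omega_k$ bounded and away from zero. Condition C3 is the signal assumption in the ranking consistency theorem of Zhang et al. (2023). It is not needed for Theorem 2 below.

## 3. Asymptotic Properties under Scheduled Visits

When visits follow a fixed calendar, only finitely many intervals can be observed. We study this design with binary noise covariates of varying frequency, such as indicators of carrying an allele.

- **C4.** (i) The pair $(L,H)$ takes $K\ge3$ values, with probabilities $\theta_1,\dots,\theta_K>0$. These values and probabilities, and $\eta$, do not depend on $n$. (ii) Frequencies $q_k$, $k\notin\mathcal A$, are drawn independently from a fixed continuous density $f$ on $[0,1]$. This density is positive on $[1/4,3/4]$ and vanishes outside $[q_0,1-q_0]$ for some $q_0>0$. (iii) Given $q_k$, the $n$ values of $Z_k$ are independent Bernoulli$(q_k)$. The inactive columns, with their frequencies, are independent of one another and of the observed intervals.

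Conditions C1 and C3 are understood given the frequencies, while the probabilities below average over them. Define $\lambda_n=p_0/n^{(K+1)/2}$. For each divisor $g$ of $n$, let
$$\gamma_n(g)=g^{1-K}\prod_{\ell\,\mid\, n/g}(1-\ell^{1-K}),\qquad
\Sigma_g=\frac1{(\theta_1\cdots\theta_K)^{1/2}}\sum_{a=1}^{g-1}\frac{f(a/g)}{\{2\pi(a/g)(1-a/g)\}^{(K-1)/2}},$$
where $\ell$ ranges over primes. The weights $\gamma_n(g)$ sum to one, $\Sigma_1=0$, and $\Sigma_g>0$ for $g\ge2$.

**Theorem 1.** *Assume C1–C4 and $\log p=o(n^{1/2-\kappa})$. Then*
$$P(\hat{\mathcal A}_{d_0^*}=\mathcal A)=\sum_{g\mid n}\gamma_n(g)\exp(-\lambda_n\Sigma_g)+o(1).\tag{3.1}$$
*Moreover, let $z$ be the number of estimated utilities equal to zero. Then $z/p_0\to0$ in probability. With probability tending to one, the criterion selects $\mathcal A$ if $z=0$, and $d_0^*=p-z$ if $z>0$. If the zero utilities are deleted first, it selects $\mathcal A$ with probability tending to one.*

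The dimension condition includes the range $\log p=n^\alpha$, $\alpha<(1-2\kappa)/3$, of Zhang et al. (2023). Formula (3.1) has the following consequences.

**Corollary 1.** *Assume the conditions of Theorem 1, along any sequence of sample sizes tending to infinity.*

*(a) If $\lambda_n\to0$, the criterion is selection consistent.*

*(b) If $\liminf\lambda_n>0$, it is selection consistent if and only if the smallest prime factor of $n$ tends to infinity.*

*(c) If $\lambda_n\to\infty$, then*
$$P(\hat{\mathcal A}_{d_0^*}=\mathcal A)=\prod_{\ell\mid n}(1-\ell^{1-K})+o(1).\tag{3.2}$$

The primes enter as follows. A binary covariate has zero sample DC exactly when its ones form the same fraction of each of the $K$ groups of subjects. For a nonconstant covariate, this requires the group sizes to have a common factor, which must divide $n$. A single such covariate makes the criterion keep almost all of the noise.

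The less obvious part of Theorem 1 is that near misses do no harm. Positive null utilities can be smaller than typical ones by a power of $n$. However, adding one nearly balanced table to another gives a third, and we use this to show that small positive utilities are not isolated.

## 4. Finite-Sample Properties under Continuous Visit Times

We now replace C4 by a condition on the last visit of the right-censored subjects.

- **C5.** There are an interval $J\subset[0,\tau]$ of length $|J|\ge\epsilon_0\tau$ and a function $h\ge0$ with $Eh(\mathbf Z)\ge\epsilon_0$ such that
$$P(\Delta_3=1,\ V\in B\mid\mathbf Z)\ge h(\mathbf Z)\,|B|/|J|\quad\text{for all Borel }B\subset J .$$

For example, C5 holds for some $\epsilon_0$ if $P(T\ge\sup J)>0$ and the density of $V$ given $(T,\mathbf Z)$ is bounded below on $J$. The visits may depend on the covariates and may be informative.

Measure the true separation at the $j$th cut by
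$$\rho_j=\min_{k\in\hat{\mathcal A}_j}\omega_k\Big/\max_{k\notin\hat{\mathcal A}_j}\omega_k ,$$
with the same conventions as for $R_j$. If $\rho_j>1$, then $\hat{\mathcal A}_j$ consists exactly of the $j$ covariates with the largest population utilities, and all of these utilities are positive.

**Theorem 2.** *Assume C1, C2 and C5. There are constants $c,C>0$, depending only on $\epsilon_0$, such that for all $n$, $p$ and $A\ge1$,*
$$P\{R_j>A\max(1,\rho_j)\text{ for some }1\le j<p\}\le C\exp(-c\sqrt A)+Cp\exp(-cn).\tag{4.1}$$
*The order $\sqrt A$ cannot be improved. There is a model with $p=2$ satisfying C1, C2 and C5, and a constant $C'$, for which the lower limit of the left side as $n\to\infty$ is at least $\exp(-C'\sqrt A)$ for every $A\ge1$.*

The last term in (4.1) is negligible when $\log p$ is at most a small multiple of $n$. Apart from it, the bound does not involve $p$. Equivalently, with probability at least $1-\alpha-Cpe^{-cn}$,
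$$\log R_j\le\max(0,\log\rho_j)+2\log\log(e/\alpha)+C\quad\text{for all }j .$$
This is a one-sided simultaneous band for the log-ratio plot, and its width is free of $n$ and $p$. It applies even when every $\omega_k$ is positive, as can happen with autoregressive covariates.

The usual uniform error bounds for $\hat\omega_k$ cannot give (4.1), since they grow with $p$ and do not control ratios of small utilities. The proof instead reveals the subjects one at a time and follows only the first covariate to enter a candidate gap. For gaps among very small utilities, it reveals only the fine positions of the visit times.

Under the signal condition, the dependence on the factors of $n$ now disappears.

**Corollary 2.** *Under C1–C3, C5 and $\log p=o(n^{1-2\kappa})$, we have $P(\hat{\mathcal A}_{d_0^*}=\mathcal A)\to1$.*

## 5. A Numerical Illustration

Table 1 evaluates the product in (3.2). The entries are values of the asymptotic formula, and no simulation was run.

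Table 1: The product (3.2) for several sample sizes.

| | $n=100$ | $n=101$ | $n=200$ | $n=210$ | $n=280$ | $n=281$ |
|---|---|---|---|---|---|---|
| $K=3$ | 0.720 | 1.000 | 0.720 | 0.627 | 0.705 | 1.000 |
| $K=4$ | 0.868 | 1.000 | 0.868 | 0.833 | 0.865 | 1.000 |
| $K=6$ | 0.968 | 1.000 | 0.968 | 0.964 | 0.968 | 1.000 |

Two fixed visits give $K=3$ when all three censoring types occur, and the transition then takes place at $p_0\asymp n^2$. Take the censoring proportions $(0.2,0.6,0.2)$ and the sizes $n=100$ and $p=4000$ used by Zhang et al. (2023). Then $\lambda_n\approx0.4$ and $\Sigma_2\approx4.1f(1/2)$, so such a design would already lie in the transition range.

The effect fades quickly as $K$ grows, because (3.1) is asymptotically at least $\prod_\ell(1-\ell^{1-K})$, taken over all primes. We do not claim that it affects the Alzheimer's disease analysis, whose genotypes have three levels.

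## 6. Discussion and Concluding Remarks

Under scheduled visits and the noise model C4, ranking consistency does not make the log-ratio criterion consistent, and deleting the zero utilities repairs it. Under C5, all sufficiently large gaps are genuine with high probability, whatever the dependence among the covariates.

The results have limits. Theorem 1 covers independent binary noise, and we have not extended it to linked markers or three-level genotypes. The constants in Theorem 2 are not calibrated for numerical use. Finally, a genuine gap may separate strong signals from weak ones, so Theorem 2 alone does not imply sure screening.

## Supplementary Materials

We rescale time so that $\tau=1$, and take $n$ large. In (4.1), small $n$ and small $A$ are covered by enlarging $C$. The constants $c,C$, and those implicit in $\asymp$, may change from line to line. They depend only on $\epsilon_0$, except in Section S2, where they may also depend on the fixed quantities in C4.

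### S1. Preliminaries

Put $X=((L+H)/\eta,\ H)$. By C2,
$$X=(1,V)\ \text{ if }\Delta_3=1,\qquad X\in[0,1/2]\times[0,1]\ \text{ otherwise}.\tag{S1}$$

We use the Hilbert space form of distance covariance (Lyons, 2013). Define
$$\phi(z)(s)=I(z>s)-I(0>s),\qquad \psi(x)(\alpha,s)=\phi(x_1\cos\alpha+x_2\sin\alpha)(s),$$
as elements of $L^2(\mathbb R)$ and $L^2([0,2\pi]\times\mathbb R,\ d\alpha\,ds/4)$. Then $\|\phi(z)-\phi(z')\|^2=|z-z'|$ and $\|\psi(x)-\psi(x')\|^2=\|x-x'\|$. Expanding the squares gives
$$\mathrm{dcov}^2(Z,X)=4\|\mathrm{cov}\{\phi(Z),\psi(X)\}\|^2,$$
where the covariance is a tensor. The same identity holds for $(Z,Z)$ and $(X,X)$, and for empirical distributions.

Write $\psi^c=\psi-E\psi(X)$, $\bar\phi_k=n^{-1}\sum_i\phi(Z_{ki})$ and $\xi_{ki}=\phi(Z_{ki})-\bar\phi_k$. Set
$$S_k=n^{-1/2}\sum_i\xi_{ki}\otimes\psi(X_i),\qquad \mu_k=n^{1/2}E\{\phi(Z_k)\otimes\psi^c(X)\},$$
and let $W_k=\|S_k\|^2$ and $w_k=\|\mu_k\|^2$.

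**Lemma 1.** *Under C1 and C2, $n\omega_k\asymp w_k$. Let $\mathcal E_Z$ be the event that, for all $k$,*
$$\min_i\|\xi_{ki}\|^2\ge c,\qquad n^{-1}\sum_iZ_{ki}^2\le C,\qquad n^{-1}\sum_i\|\xi_{ki}\|^4\le C .$$
*For suitable constants, there is an event $\mathcal E\subset\mathcal E_Z$ with $P(\mathcal E^c)\le Cpe^{-cn}$ on which $n\hat\omega_k\asymp W_k$ for all $k$.*

*Proof.* By C1 and Hölder's inequality, the positive and negative parts of $Z_k-EZ_k$ have means at least $c$. The Paley–Zygmund inequality then gives an interval of length $c$ on which the distribution function $F_k$ lies in $[c,1-c]$. Except with probability $Ce^{-cn}$, the empirical distribution function lies in $[c/2,1-c/2]$ there, and $n^{-1}\sum_iZ_{ki}^2\le C$. These two facts imply the bounds on $\xi_{ki}$.

For $s<s'$, the covariance of $I(Z_k>s)$ and $I(Z_k>s')$ is $F_k(s)\{1-F_k(s')\}$. Hence $c\le\mathrm{dcov}^2(Z_k,Z_k)\le4(E|Z_k|)^2\le C$, and likewise in the sample. By (S1), $\psi(X)(\alpha,s)=\Delta_3$ for $(\alpha,s)$ near $(0,3/4)$. Thus $\mathrm{dcov}^2(X,X)\asymp1$, and the same holds in the sample except with probability $Ce^{-cn}$.

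By C2, $\mathrm{sd}(L)\asymp\eta$ and $\mathrm{sd}(H)\asymp1$. The sample standard deviations have the same orders, except with probability $Ce^{-cn}$. In both cases $\mathbf Y$ is therefore an affine image of $X$ under a bounded matrix with a bounded inverse. A change of variables in (2.1) shows that such a map changes distance covariances by bounded factors. A union bound over $k$ finishes the proof. ∎

For independent centered vectors $D_i$ in a separable Hilbert space and $t>0$, Pinelis and Sakhanenko (1986) proved
$$E\cosh\Big(t\Big\|\sum_iD_i\Big\|\Big)\le\prod_iE\big(e^{t\|D_i\|}-t\|D_i\|\big).$$
If $E\exp(\|D_i\|^2/\sigma_i^2)\le2$, the $i$th factor is at most $\exp(Ct^2\sigma_i^2)$. Consequently,
$$E\exp\Big\{\Big\|\sum_iD_i\Big\|^2\Big/\Big(C\sum_i\sigma_i^2\Big)\Big\}\le2.\tag{S2}$$

Let $S_k^0=n^{-1/2}\sum_i\phi(Z_{ki})\otimes\psi^c(X_i)$ and $\zeta=n^{-1/2}\sum_i\psi^c(X_i)$. Then $ES_k^0=\mu_k$ and $S_k=S_k^0-\bar\phi_k\otimes\zeta$, so
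$$\max_k\|S_k-S_k^0\|\le C\|\zeta\|\quad\text{on }\mathcal E.\tag{S3}$$
By (S2), the norm of $\zeta$, and that of any partial sum of the centered terms of $S_k^0$, exceeds $r$ with probability at most $2e^{-cr^2}$. If $\log p=o(n)$, a union bound gives $\max_k|W_k^{1/2}-w_k^{1/2}|=O_P(\sqrt{\log p})$.

Now add C3 and $\log p=o(n^{1-2\kappa})$. With probability tending to one, all active estimates lie in $[cn^{-\kappa},1]$. Also
$$\max_{k\notin\mathcal A}W_k=O_P(\log p),\qquad 1/R_{p_1}=O_P(n^{\kappa-1}\log p).\tag{S4}$$
The ratios among active estimates are then at most $Cn^\kappa$, and so
$$P(\hat{\mathcal A}_{p_1}=\mathcal A\ \text{ and }\ R_{p_1}>R_j\text{ for all }j<p_1)\to1.\tag{S5}$$

### S2. Proofs of Theorem 1 and Corollary 1

Let $\chi_1,\dots,\chi_K$ be the distinct values of $X$, let $\mathbf N=(N_1,\dots,N_K)$ be their counts, and put $G=\gcd(N_1,\dots,N_K)$. In Steps 1–3 we condition on the observed intervals and assume $\max_b|N_b/n-\theta_b|\le n^{-1/4}$, which has probability tending to one.

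*Step 1: the distribution of a null table.* For an inactive covariate, let $x_b$ count its ones in group $b$. For any $\mathbf x\in\mathbb Z^K$, define the linear maps
$$u(\mathbf x)=n^{-1}\sum_bx_b,\qquad \mathbf e(\mathbf x)=\mathbf x-u(\mathbf x)\mathbf N .$$
Then $W_k=|\mathbf e(\mathbf x)|^2/n$, where $|\mathbf e|=\|\sum_be_b\psi(\chi_b)\|$. This is a fixed norm on the vectors with zero sum, because a signed measure that vanishes on almost all half-planes is zero.

Put $I_0=[q_0/2,1-q_0/2]$. By Hoeffding's inequality, all inactive tables have $u\in I_0$ with probability tending to one.

With $m=nu$, the probability of a table is
$$P(\mathbf x)=\int\binom nmq^m(1-q)^{n-m}f(q)\,dq\ \cdot\ \binom nm^{-1}\prod_b\binom{N_b}{x_b}.$$
The integral is $(n+1)^{-1}$ times the mean of $f$ under the Beta$(m+1,n-m+1)$ law, so it equals $\{f(u)+o(1)\}/n$ uniformly. The second factor is a ratio of binomial probabilities with success probability $u$. The de Moivre–Laplace theorem gives, uniformly over $u\in I_0$ and $|\mathbf e|\le\sqrt n$,
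$$P(\mathbf x)=\frac{n^{-(K+1)/2}\{f(u)+o(1)\}}{(\theta_1\cdots\theta_K)^{1/2}\{2\pi u(1-u)\}^{(K-1)/2}}\exp\Big\{-\sum_b\frac{e_b^2}{2N_bu(1-u)}\Big\}.\tag{S6}$$
For large $n$, every integer vector in this range is a possible table. Its probability is at most $Cn^{-(K+1)/2}$, and it is at least $cn^{-(K+1)/2}$ if $u\in[1/4,3/4]$.

*Step 2: small positive values are not isolated.* Let $F(B)=P(W_k\in B,\ u\in I_0)$ for an inactive $k$. We claim that, for all $A$ larger than a constant,
$$F((t,At])\ge c\sqrt A\,F((0,t]),\qquad 0<t\le1/A.\tag{S7}$$
Put $r=\sqrt{nt}$, and let $\mathcal X$ be the set of integer vectors with $u\in I_0$ and $0<|\mathbf e|\le r$. If $\mathcal X$ is empty there is nothing to prove. Otherwise fix $\mathbf y\in\mathcal X$, and set $j_0=\lceil1/q_0\rceil+1$.

Any $j_0$ consecutive terms of a progression with step $u(\mathbf y)$ modulo one include a point of $[1/4,3/4]$. If not, their representatives in $(-1/4,1/4)$ would form an ordinary progression with step at least $q_0/2$ in absolute value. Its length would be at least $1/2$, which is impossible.

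Choose an integer $h$ with $3j_0r\le h|\mathbf e(\mathbf y)|\le4j_0r$. For each $\mathbf x\in\mathcal X$ and each integer $i\ge1$, choose integers $0\le j<j_0$ and $l$ so that
$$\mathbf x'=\mathbf x+(ih+j)\mathbf y-l\mathbf N\quad\text{satisfies}\quad u(\mathbf x')\in[1/4,3/4].$$
Since $\mathbf e(\mathbf N)=0$, we have $|\mathbf e(\mathbf x')-ih\,\mathbf e(\mathbf y)|\le j_0r$. Different values of $i$ therefore give different vectors $\mathbf x'$. For fixed $i$ and $j$, the vector $\mathbf x'$ determines $\mathbf x$, because $0<u(\mathbf x)<1$. Furthermore, $r<|\mathbf e(\mathbf x')|\le5ij_0r$.

Taking $i\le\sqrt A/(5j_0)$ produces at least $c\sqrt A\,|\mathcal X|$ distinct tables with $u\in[1/4,3/4]$ and $t<|\mathbf e|^2/n\le At\le1$. The bounds following (S6) now prove (S7).

The inactive tables are conditionally independent and identically distributed. Consider the event that one of them has $u\in I_0$ and $0<W_k\le1/A$, while no inactive value lies in $(W_k,AW_k]$. By (S7), its probability is at most
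$$p_0\int_{(0,1/A]}\{1-c\sqrt A\,F((0,t])\}^{p_0-1}F(dt)\le p_0\int_0^{1/(c\sqrt A)}(1-c\sqrt A\,y)^{p_0-1}dy=\frac1{c\sqrt A}.$$
A gap whose lower end exceeds $1/A$ has ratio at most $A\max_{k\notin\mathcal A}W_k$. Sorting preserves the comparison $n\hat\omega_k\asymp W_k$, so (S4) gives
$$\max\{R_j:\ j>p_1,\ R_j<\infty\}=O_P(\log p).$$
Since $(\log p)^2=o(n^{1-\kappa})$, (S4) and (S5) show that $R_{p_1}$ exceeds every other finite ratio with probability tending to one.

*Step 3: exact zeros.* We have $W_k=0$ if and only if $\mathbf x=u\mathbf N$. By Bézout's identity, this means $\mathbf x=(a/G)\mathbf N$ for an integer $a$. Thus
$$F(\{0\})=\sum_{a:\ a/G\in I_0}P(a\mathbf N/G)\le Cn^{-(K-1)/2}.$$
Markov's inequality gives $z/p_0\to0$ in probability. When $0<z<p_0$, the only infinite ratio is $R_{p-z}$, and $p-z>p_1$. Together with Step 2, this proves all assertions of the theorem except (3.1). It also shows that the probability of correct selection is $E[\{1-F(\{0\})\}^{p_0}]+o(1)$.

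If $G=1$, then $F(\{0\})=0$. If $G=g$ for a fixed $g\ge2$, then (S6) gives $n^{(K+1)/2}F(\{0\})\to\Sigma_g>0$. In either case, uniformly in $p_0$,
$$\{1-F(\{0\})\}^{p_0}=\exp(-\lambda_n\Sigma_g)+o(1).\tag{S8}$$

*Step 4: the distribution of $G$.* This is a version of the classical coprimality calculation; see Cilleruelo, Fernández and Fernández (2019) for random walks. Since $\sum_bN_b=n$, the integer $G$ divides $n$. For a fixed $h$ dividing $n$, Fourier inversion gives
$$P(h\text{ divides }G)=h^{1-K}\sum_{t\in\{0,\dots,h-1\}^{K-1}}\Big(\theta_K+\sum_{b<K}\theta_be^{2\pi\mathrm it_b/h}\Big)^n=h^{1-K}+o(1).$$

A unimodal law on the integers gives the multiples of $h$ a mass of at most $1/h$ plus twice its largest atom. Apply this to $N_1$, and then to $N_2$ given $N_1$. Because $K\ge3$, the latter is a nondegenerate binomial with at least $cn$ trials, except with exponentially small probability. Hence $P(h\text{ divides }G)\le C(h^{-2}+n^{-1})$ for all $h$. As $n$ has at most $2\sqrt n$ divisors,
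$$\sum_{h\mid n,\ h>M}P(h\text{ divides }G)\le C/M+Cn^{-1/2}.$$
Therefore $G=O_P(1)$, and Möbius inversion yields $P(G=g)=\gamma_n(g)+o(1)$ for each fixed $g$ dividing $n$. Combining this with (S8) and $\gamma_n(g)\le g^{-2}$ proves (3.1). ∎

Parts (a) and (c) of Corollary 1 follow from (3.1) and $\gamma_n(g)\le g^{-2}$. For (b), if the smallest prime factor of $n$ diverges, then $\gamma_n(1)\to1$. Otherwise a fixed prime $\ell$ divides $n$ along a subsequence. There $\gamma_n(\ell)\ge6\ell^{1-K}/\pi^2$, while $\exp(-\lambda_n\Sigma_\ell)$ stays away from one. ∎

### S3. Proofs of Theorem 2 and Corollary 2

The next lemma applies the first-entrance argument of the Lévy and Ottaviani maximal inequalities to a whole family of sums.

**Lemma 2.** *Let $M_k(t)=M_k(0)+\sum_{i\le t}D_{ki}$ for $0\le t\le n$, where the $M_k(0)$ are nonrandom and the vectors $(D_{1i},\dots,D_{pi})$ are independent over $i$. Suppose that $P\{\|M_k(n)-M_k(t)\|>r\}\le\delta$ for all $k$ and $t$. Then, for each $y$, the following events occur together with probability at most $\delta$:*

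*(a) $\max_{k,i}\|D_{ki}\|\le r$;*

*(b) $y$ lies between $\|M_k(0)\|$ and $\|M_k(n)\|$ for some $k$;*

*(c) no $\|M_k(n)\|$ lies in $[y-2r,y+2r]$.*

*Proof.* Under (a) and (b), some $\|M_k(t)\|$ lies within $r$ of $y$. Let $t^*$ be the first time at which this happens for any index, and let $k^*$ be the least such index. On $\{t^*=t,k^*=k\}$, event (c) forces $\|M_k(n)-M_k(t)\|>r$. This increment is independent of $\{t^*=t,k^*=k\}$. Summing over these disjoint events proves the lemma. ∎

From now on $A$ exceeds a sufficiently large constant. We first treat gaps among large utilities.

**Lemma 3.** *On $\mathcal E$, outside an event of probability $Ce^{-c\sqrt A}$, the following holds. Whenever $a\ge\sqrt A$, $b\ge64a$ and no $W_k$ lies in $(a,b)$,*
$$W_k\le a\ \Rightarrow\ w_k\le16a,\qquad W_k\ge b\ \Rightarrow\ w_k\ge b/16 .$$

*Proof.* Apply Lemma 2 with $M_k(0)=\mu_k$, with $D_{ki}$ the centered terms of $S_k^0$, and with $y=2^lA^{1/4}$ and $r=y/8$ for $l=0,1,\dots$. The exceptional probabilities sum to at most $\sum_l2\exp(-c4^l\sqrt A)\le Ce^{-c\sqrt A}$. On $\mathcal E$ we have $\|D_{ki}\|\le C$, so (a) holds at every level. By (S3), we may also assume $\max_k\|S_k-S_k^0\|\le A^{1/4}/8$.

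Take a level with $2\sqrt a\le y\le\sqrt b/2$. Then $W_k\le a$ implies $\|S_k^0\|<3y/4$, and $W_k\ge b$ implies $\|S_k^0\|>5y/4$. So (c) holds and (b) must fail. That is, $\|\mu_k\|<y$ in the first case and $\|\mu_k\|>y$ in the second. Since $b\ge64a$, one such level is at most $4\sqrt a$ and one is at least $\sqrt b/4$. ∎

Gaps among small utilities are excluded by C5.

**Lemma 4.** *On $\mathcal E_Z$, outside an event of probability $Ce^{-c\sqrt A}+Ce^{-cn}$, all $W_k$ are positive, and for every $k$ with $W_k\le A^{-1/2}$ some $W_l$ lies in $(W_k,AW_k)$.*

*Proof.* By C5 and the usual Doeblin splitting, we may enlarge the probability space and label each subject *free* with probability $h(\mathbf Z)$ given $\mathbf Z$. Given its covariates and this label, a free subject is right-censored with $V$ uniform on $J$. The labeled subjects remain independent and identically distributed.

*Step 1: reduction to one dimension.* Define
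$$Q_k(v)=n^{-1/2}\sum_i\xi_{ki}I(\Delta_{3i}=1,\ V_i>v).$$
For $0<\alpha\le\pi/8$ we have $\tan\alpha<1/2$. Then (S1) gives $\psi(X)(\alpha,\cos\alpha+v\sin\alpha)=I(\Delta_3=1,V>v)$ for $v\in J$. Integrating over these arguments alone,
$$W_k\ge c\int_J\|Q_k(v)\|^2\,dv.\tag{S9}$$

*Step 2: a lower bound common to all covariates.* The following argument is an elementary relative of Roth's (1954) discrepancy bound. Divide $J$ into $n$ equal cells. Call a free subject isolated if it lies in the middle third of a cell containing no other right-censored subject.

By Jensen's inequality, the expected number of isolated subjects is at least $(\epsilon_0n/3)(1-1/n)^{n-1}$. Changing one subject changes this number by at most two. By the bounded differences inequality, there are at least $cn$ isolated subjects, except with probability $e^{-cn}$.

In the cell of an isolated subject $i$, the function $Q_k$ takes two values that differ by $n^{-1/2}\xi_{ki}$, each on at least a third of the cell. On $\mathcal E_Z$, this cell contributes at least $c/n^2$ to (S9). Hence, for a constant $c_1>0$,
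$$\min_kW_k\ge c_1/n.\tag{S10}$$

*Step 3: fluctuations within cells.* Fix an integer $1\le m\le\epsilon_0n/32$, and divide $J$ into $m$ equal cells indexed by $\iota$. Let $\mathcal F$ be generated by all covariates and labels, the responses of the subjects that are not free, and the cell of each free subject. Given $\mathcal F$, the free visit times are independent and uniform on their cells. We work on $\mathcal E_Z$, which belongs to $\mathcal F$.

Write $S_k=M_k(0)+\sum_iD_{ki}$, where $M_k(0)=E(S_k\mid\mathcal F)$ and
$$D_{ki}=n^{-1/2}\xi_{ki}\otimes[\psi(X_i)-E\{\psi(X_i)\mid\mathcal F\}].$$
Only free subjects contribute, and $\|D_{ki}\|^2\le\|\xi_{ki}\|^2/(nm)\le C/m$.

Let $n_\iota$ count the free subjects in cell $\iota$, put $n^*=\max_\iota n_\iota$, and let $b_{k\iota}$ be the sum of $\|\xi_{ki}\|^2/n$ over these subjects. By the Cauchy–Schwarz inequality,
$$cn_\iota/n\le b_{k\iota}\le\beta:=C(n^*/n)^{1/2},\qquad\sum_\iota b_{k\iota}\le C .$$

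For $v,v'$ in one cell, $\psi(1,v)-\psi(1,v')$ is supported where $(s-\cos\alpha)/\sin\alpha$ lies in that cell. Increments from different cells are therefore orthogonal. Thus $\|\sum_{i>t}D_{ki}\|^2$ is a sum of conditionally independent cell contributions $\Xi_\iota$. By (S2) and Jensen's inequality, $E[\exp\{m\Xi_\iota/(C\beta)\}\mid\mathcal F]\le2^{b_{k\iota}/\beta}$. It follows that, for all $k$ and $t$,
$$P\Big(\Big\|\sum_{i>t}D_{ki}\Big\|>r\ \Big|\ \mathcal F\Big)\le\exp\{-(cmr^2-C)/\beta\}.\tag{S11}$$
If $n^*=0$, the left side is zero.

We also need a lower tail bound. Given $\mathcal F$, the integrals $\Lambda_\iota$ of $\|Q_k\|^2$ over the cells are independent. On cell $\iota$, the function $Q_k$ is a fixed function plus a centered sum. The squared $L^2$ norm of this sum has mean $b_{k\iota}|J|/(6m)$ and, by (S2), second moment at most $C(b_{k\iota}/m)^2$. Hence $E(\Lambda_\iota^2\mid\mathcal F)\le C\{E(\Lambda_\iota\mid\mathcal F)\}^2$. The Paley–Zygmund inequality gives $P(\Lambda_\iota\ge cb_{k\iota}/m\mid\mathcal F)\ge c$.

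Let $\mathcal O_m\in\mathcal F$ be the event that at least $m/2$ cells have $n_\iota\ge\epsilon_0n/(4m)$. If it fails, some set of more than $m/2$ cells holds fewer than $\epsilon_0n/4$ free subjects. Chernoff's bound gives $P(\mathcal O_m^c)\le2^me^{-\epsilon_0n/16}\le e^{-m}$.

On $\mathcal O_m$, at least $m/2$ independent integrals each exceed $c/m^2$ with probability at least $c$. By (S9) and another Chernoff bound, there is a constant $c_2>0$ such that
$$P(W_k\le c_2/m\mid\mathcal F)\le e^{-cm}\quad\text{for each }k.\tag{S12}$$

*Step 4: excluding a gap.* Suppose that (S10) holds, that $a=W_k\le A^{-1/2}$, and that no value lies in $(a,Aa)$. Let $m$ be the largest power of two not exceeding $\min(c_2/a,\epsilon_0n/32)$. Then $c_3/m\le a\le c_2/m$ for a constant $c_3>0$, and $m\ge c\min(\sqrt A,n)$. So the event
$$\mathcal B_m=\{\text{some }W_k\le c_2/m,\ \text{and no }W_l\text{ lies in }(c_2/m,\ c_3A/m)\}$$
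occurs.

To bound its probability for a fixed $m$, set $r^2=c_3A/(36m)$. For large $A$, we have $r^2>c_2/m$ and $\|D_{ki}\|\le r$. Also (S11) is at most $\delta=\exp\{-cA(n/n^*)^{1/2}\}$. Given $\mathcal F$, on $\mathcal E_Z\cap\mathcal O_m$, there are two cases.

- If $\|M_l(0)\|\le3r$ for some $l$, take the least such $l$. On $\mathcal B_m$, either $W_l\le c_2/m$ or $\|S_l\|\ge6r$. By (S11) and (S12), this has probability at most $e^{-cm}+\delta$.
- If $\|M_l(0)\|>3r$ for all $l$, then $\mathcal B_m$ implies events (a)–(c) of Lemma 2 with $y=3r$. This has probability at most $\delta$.

Finally, $\delta\le Ce^{-cA}n^*/n$ and
$$E(n^*/n)\le n^{-1}\Big(E\sum_\iota n_\iota^2\Big)^{1/2}\le(2/m)^{1/2}.$$
Therefore $P(\mathcal B_m\cap\mathcal E_Z)\le2e^{-cm}+Ce^{-cA}m^{-1/2}$. Summing over the powers of two with $c\min(\sqrt A,n)\le m\le\epsilon_0n/32$ proves the lemma. ∎

*Proof of (4.1).* Work on $\mathcal E$, outside the exceptional events of Lemmas 3 and 4. Choose $C_1$ with $W_k/C_1\le n\hat\omega_k\le C_1W_k$ for all $k$. Suppose that $R_j\ge64C_1^2A$, and put
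$$a=\max_{k\notin\hat{\mathcal A}_j}W_k,\qquad b=\min_{k\in\hat{\mathcal A}_j}W_k .$$
Then $b/a\ge R_j/C_1^2\ge64A$, and no value lies in $(a,b)$. Lemma 4 gives $a>A^{-1/2}$, so Lemma 3 applies to the interval $(Aa,b)$. It yields
$$\rho_j\ge\frac{b}{256Aa}\ge\frac{R_j}{256C_1^2A}.$$
Thus $R_j\le256C_1^2A\max(1,\rho_j)$ for every $j$. Rescaling $A$ proves (4.1). ∎

*Proof of optimality.* Let $V$ be uniform on $[2/3,1]$, $U=V-1/3$ and $\eta=4$. Let $T$ equal $1/6$ or $2$ with equal probabilities, and let $Z_1,Z_2$ be Bernoulli$(1/2)$. Take $V,T,Z_1,Z_2$ independent. Then C1, C2 and C5 hold, and $\rho_1=1$.

The variable $\Theta=(3V-2+\Delta_3)/2$ is uniform on $[0,1]$, and $X$ is an affine function of $\Theta$ on each half of $[0,1]$. Each half-plane thus corresponds to at most two intervals of $\Theta$. Put
$$B_k(t)=n^{-1/2}\sum_i(Z_{ki}-\bar Z_k)I(\Theta_i\le t).$$
Only half-planes whose boundary meets the unit square contribute to $W_k$, and they have finite measure. Those with $(\alpha,s)$ near $(0,3/4)$ contribute $B_k(1/2)^2$. Hence
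$$cB_k(1/2)^2\le W_k\le C\sup_tB_k(t)^2 .$$

By Donsker's theorem, $(2B_1,2B_2)$ converges to two independent Brownian bridges. For a bridge $\mathbb B$, a fixed $C$ and $y\ge1$, both $P\{|\mathbb B(1/2)|>Cy\}$ and $P(\sup_t|\mathbb B(t)|<1/y)$ are at least $\exp(-C''y^2)$. The second bound follows from Kolmogorov's formula
$$P\Big(\sup_t|\mathbb B(t)|\le x\Big)=\frac{\sqrt{2\pi}}x\sum_{j\ge1}\exp\Big\{-\frac{(2j-1)^2\pi^2}{8x^2}\Big\}.$$
Taking $y=A^{1/4}$ and $C$ large, and using Lemma 1, gives $\liminf_nP(R_1>A)\ge\exp(-2C''\sqrt A)$. ∎

*Proof of Corollary 2.* On $\{\hat{\mathcal A}_{p_1}=\mathcal A\}$ we have $\rho_j=1$ for all $j>p_1$. Theorem 2 gives $\max_{j>p_1}R_j=O_P(1)$. By (S4), $R_{p_1}\to\infty$ in probability, and (S5) completes the proof. ∎
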